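# Deterministic Streaming Low-tubal-rank Approximation along the Tube Mode via Lapped Frequent Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor Frequent Directions sketches a tensor whose horizontal slices arrive in a stream. In video data, however, the tube mode is often time, and then the frontal slices arrive instead. Each of them changes every Fourier slice, so Frequent Directions no longer applies. This paper shows that deterministic one-pass approximation is still possible. For an $n_1\times n_2\times n_3$ tensor with bounded integer entries, a hierarchy of windowed singular value shrinkages finds a $(1+\varepsilon)$-optimal tubal-rank-$k$ approximation while retaining $\tilde O(k(n_1+n_2)n_3/\varepsilon^2)$ bits. Its arithmetic cost is $O(\log n_3)$ times that of a batch t-SVD. A lower bound shows that this space is optimal up to logarithmic factors, and that the second factor $1/\varepsilon$ is the price of determinism.

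## I. Introduction

The tensor Singular Value Decomposition (t-SVD) [2] applies the Fourier transform along the tubes of a tensor and decomposes each resulting matrix. Truncating it gives the best low-tubal-rank approximation. For tensors that do not fit in memory, Yi, Wang, Wang and Wang [1] proposed tensor Frequent Directions (t-FD), a deterministic one-pass algorithm. A new horizontal slice adds one row to each Fourier slice, so t-FD can use matrix Frequent Directions (FD) [4] at every frequency.

This requires every tube to arrive whole. In the video application of [1], the tube mode is time, and each streamed slice contains a line of pixels from all 2200 frames. The recording must therefore be complete before sketching starts. This suggests the following question.

*Can a near-optimal truncated t-SVD be computed deterministically, in one pass and small space, in the order in which the camera produces the data?*

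In this order each Fourier slice is a sum of $n_3$ dense updates, which can reinforce or cancel one another. No entry of it is known until the stream ends. Nevertheless the answer is yes. The contributions are as follows.

- We propose lapped Frequent Directions (lap-FD). To our knowledge it is the first deterministic algorithm with a near-optimal error guarantee in this order that does not store the tensor. Its bounds contain no data-dependent constant.
- For small $\varepsilon$ and $2k\le\min(n_1,n_2)$, we determine the deterministic space complexity on integer data:
$$\tilde\Theta\big(n_3\min\{n_1n_2,\ k(n_1+n_2)/\varepsilon^2\}\big)\ \text{bits}.$$
- We show that the two guarantees of t-FD behave differently in this order. The projection guarantee survives, whereas the covariance guarantee forces $\Omega(n_1n_2n_3)$ bits.

## II. Related work

### A. Streaming low-tubal-rank approximation

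Both t-FD [1] and the tracking method of [5] receive complete tubes. The single-pass sketches of Qi and Yu [6] and their successors [7] are linear, so they accept any order, but they are randomized. The same holds for the turnstile matrix algorithm of Boutsidis, Woodruff and Zhong [8], with which we compare in Section IV-D. Running FD on the stacked frontal slices is deterministic, but it finds one subspace for all frequencies. Even at tubal rank one, that subspace may need dimension $\min(n_2,n_3)$.

### B. Shrinkage and multiscale methods

Our algorithm combines several known devices. Its tree follows the merge-and-reduce scheme [9], used for the matrix SVD in [10]. Subtracting a fixed-index singular value is the variant of FD in [11], and a threshold common to all Fourier slices is used in [12]. Lemma 2 is a soft-thresholding version of the principle that thresholding at an oversized rank is almost nonexpansive; see [13].

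Smooth overlapping windows that become shorter near the ends of an interval go back to Coifman and Meyer, and we use the cutoff of Israel [14]. Sparse Fourier algorithms [15] also control leakage by windows, at the cost of a similar small additive error. Our main task is to show that the total energy discarded over all scales is bounded by the tail of the final t-SVD.

## III. Notations and preliminaries

Write $T=n_3\ge2$, $H=\lceil\log_2T\rceil$ and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The input $\mathcal A$ has frontal slices $A^{(0)},\dots,A^{(T-1)}$, which arrive in this order. The letters $C,c$ denote positive absolute constants that may change between occurrences.

A *block* $\mathcal X$ on an interval $I$ of $N$ integers is a sequence of $n_1\times n_2$ matrices $X^{(t)}$, $t\in I$, extended by zero. Its Fourier slices are
$$\bar X^{(m)}=\sum_{t\in I}X^{(t)}e(-mt/N),\qquad m\in\mathbb Z_N,$$
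and $\bar X$ is the block diagonal matrix that they form. Then $\|\mathcal X\|_F^2=\|\bar X\|_F^2/N$. The tensor spectral norm is $\|\mathcal X\|=\|\bar X\|$, the tubal rank is $\max_m\operatorname{rank}\bar X^{(m)}$, and the *total rank* is $\operatorname{rank}\bar X$. For a scalar function $g$, the sequence $g\mathcal X$ has slices $g(t)X^{(t)}$.

A tensor is a block on $\{0,\dots,T-1\}$. The t-product $*$ multiplies corresponding Fourier slices, and $\top$ takes their conjugate transposes. Truncating every Fourier slice to rank $k$ gives the best tubal-rank-$k$ approximation $\mathcal A_k$ in Frobenius norm [2]. We put
$$\tau=\|\mathcal A-\mathcal A_k\|_F .$$

**Definition 1 (Shrinkage).** For a block $\mathcal C$, let $\lambda$ be the $R$-th largest singular value of $\bar C$, or $0$ if there are fewer than $R$. The block $\operatorname{shrink}_R(\mathcal C)$ is obtained by replacing every singular value $\sigma$ of every Fourier slice by $\max(\sigma-\lambda,0)$.

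The result is stored as fewer than $R$ singular triples with their frequencies. Real blocks remain real, because the operation commutes with complex conjugation.

**Lemma 1 (Window, [14, Proposition 1 and Lemma 4]).** There is a smooth real function $w$, vanishing outside $(-1,1)$, such that
$$w(0)=1,\qquad\sum_{b\in\mathbb Z}w(x-b)^2=1,\qquad|\hat w(\xi)|\le C\exp(-c\sqrt{|\xi|}).$$

Explicitly, $w(x)=\vartheta(1-2|x|)$ on $[-1,1]$, where $\vartheta(y)=\sin\big(\frac\pi2\int_{-1}^ya\big/\int_{-1}^1a\big)$ and $a(u)=\exp(-2/(1-u^2))$.

## IV. The proposed lap-FD algorithm

### A. Algorithmic procedure

A tensor of tubal rank $k$ is a sum of at most $kT$ rank-one matrices, each multiplied by a sinusoid. Under a smooth window of any length, a sinusoid is concentrated on a few local frequencies. The windowed tensor is therefore close to a block of total rank $kT$ times a polylogarithmic factor. This lets us use the same budget $R=\ell T$ at every scale. We call $\ell$ the sketch size.

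At level $h\ge0$, define
$$g_{h,b}(t)=w(t/2^h-b),\qquad I_{h,b}=\{(b-1)2^h+1,\dots,(b+1)2^h\}.$$
On the integers, $g_{0,b}$ is the indicator of $b$. The window $g_{h,b}$ overlaps $g_{h-1,a}$ only if $|a-2b|\le2$. Accordingly, put $m_0=T-1$, $J_0=\{0,\dots,m_0\}$, and
$$m_h=\lfloor m_{h-1}/2\rfloor-1,\qquad J_h=\{2,\dots,m_h\}\quad(h\ge1).$$
Then $|J_h|\le T/2^h$ and $J_H=\emptyset$. For $b\in J_h$, the algorithm computes the following blocks on $I_{h,b}$:
$$\mathcal C_{0,b}=g_{0,b}\mathcal A,\qquad \mathcal C_{h,b}=g_{h,b}\sum_{a=2b-2}^{2b+2}g_{h-1,a}\mathcal S_{h-1,a},\qquad \mathcal S_{h,b}=\operatorname{shrink}_R(\mathcal C_{h,b}).\tag{1}$$
With $\phi_h=\sum_{b\in J_h}g_{h,b}^2$, the stored blocks represent the tensor
$$\mathcal B=\sum_{h<H}(1-\phi_{h+1})\sum_{b\text{ stored at level }h}g_{h,b}\mathcal S_{h,b}.\tag{2}$$

**Algorithm 1: lap-FD**

For $t=0,\dots,T-1$:

1. Read $A^{(t)}$, compute $\mathcal S_{0,t}$, and set $(h,b)\leftarrow(0,t)$.
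2. While $b$ is even and $b\ge6$, set $(h,b)\leftarrow(h+1,\,b/2-1)$ and compute $\mathcal S_{h,b}$ by (1).
3. At each level, keep only the blocks with index at most $4$ and the four most recent blocks.

Return $\mathcal B$ in the form (2).

### B. Error bounds

**Theorem 1 (Tensor spectral error).** Let $\mathcal A$ be real or complex, let $0<\delta\le1/2$, and let $\ell\ge CkH\log^2(T/\delta)$. Then
$$\|\mathcal A-\mathcal B\|\le C\sqrt{H/\ell}\,\big(\tau+\delta\|\mathcal A\|_F\big).$$

**Theorem 2 (Approximation and projection errors).** Under the same assumptions, let $\mathcal V_k$ be the right factor of the truncated t-SVD $\mathcal B_k$. Then
$$\|\mathcal A-\mathcal A*\mathcal V_k*\mathcal V_k^\top\|_F\le\|\mathcal A-\mathcal B_k\|_F\le\tau+C\sqrt{kH/\ell}\,\big(\tau+\delta\|\mathcal A\|_F\big).$$

For integer data, such as pixel values, the additive term can be removed. In all statements about bits, space means the information retained between consecutive slices, and arithmetic within a step is exact. Working memory is bounded in Section IV-E. For entries of magnitude at most $M$, put $L=\log(Mn_1n_2T/\varepsilon)$. The notation $\tilde O$ hides powers of $L$.

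**Theorem 3 (Relative error).** Let $0<\varepsilon\le1$. There is a deterministic one-pass algorithm that, for every integer tensor with entries of magnitude at most $M$, returns the factors of a tensor $\hat{\mathcal A}$ of tubal rank at most $k$ with
$$\|\mathcal A-\hat{\mathcal A}\|_F^2\le(1+\varepsilon)\|\mathcal A-\mathcal A_k\|_F^2 .$$
It retains $O\big(k(n_1+n_2)TH^2(\varepsilon^{-2}+L^2)\big)$ words of $O(L)$ bits.

**Remark 1.** Algorithm 1 depends on $T$ only through $R$, so an upper bound on the stream length suffices. At every moment, its state is a sketch of the prefix read so far, for the t-SVD of that prefix's own length.

### C. Extension to order-$p$ tensors ($p>3$)

**Theorem 4.** Suppose that an order-$p$ tensor arrives along its last mode. Put $T=n_p$ and $\rho=n_3\cdots n_p$. For the order-$p$ t-SVD [3], the bounds of Theorems 1 and 2 are attained by a deterministic sketch of $O(\ell(n_1+n_2)\rho H)$ numbers.

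### D. Lower bounds and comparison to other algorithms

Our lower bound holds even for a weaker task than that of Theorem 3. The task is to return $\mathcal V\in\mathbb R^{n_2\times k\times T}$ with $\mathcal V^\top*\mathcal V=\mathcal I$ and
$$\|\mathcal A-\mathcal A*\mathcal V*\mathcal V^\top\|_F^2\le\|\mathcal A-\mathcal A_k\|_F^2+\varepsilon\|\mathcal A\|_F^2.\tag{3}$$

**Theorem 5 (Space lower bound).** Let $T\ge2$, $2k\le\min(n_1,n_2)$, $0<\varepsilon\le c$ and $M\ge Cn_1n_2T$. A deterministic one-pass algorithm that achieves (3) for all integer tensors with entries of magnitude at most $M$ needs
$$\Omega\big(T\min\{n_1n_2,\ k(n_1+n_2)/\varepsilon^2\}\big)\ \text{bits}.$$

Theorem 3, or storing the input, matches this up to logarithmic factors. When horizontal slices arrive, applying the matrix bound of [4] at each frequency achieves (3) with $O(kn_2T/\varepsilon)$ numbers. The change of order thus costs both a dependence on $n_1$ and a factor $1/\varepsilon$. The following consequence of [8] shows that randomization avoids the latter when $n_1+n_2$ is large.

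**Proposition 1.** On the same inputs, a randomized one-pass algorithm achieves (3) with probability $2/3$ using $\tilde O\big(T(k(n_1+n_2)/\varepsilon+\operatorname{poly}(k/\varepsilon))\big)$ bits.

Finally, the spectral error in Theorem 1 cannot be replaced by the covariance error of [1].

**Theorem 6 (Tensor covariance error).** Let $n_2\ge2$ and $k,K\ge1$. Suppose that a deterministic one-pass algorithm returns $\mathcal Q$ with $\|\mathcal A^\top*\mathcal A-\mathcal Q\|\le K\tau^2$ for all integer tensors with entries of magnitude at most $M=\lceil5Kn_1n_2T^2\rceil$. Then it needs $n_1n_2(T-1)$ bits.

### E. Complexity analysis

Each level holds at most ten blocks, so the sketch has $O(HR(n_1+n_2))$ numbers. The blocks $\mathcal C_{h,b}$ need not be held in full. Let $n=\min(n_1,n_2)$, assume $\ell\ge H$, and consider a block of length $N$. One of its Fourier tubes can be computed from the stored triples in $O(\min(R,Nn)+N\log N)$ operations, which is $O(R)$.

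We sweep over all tubes and keep $q=\min(N,\lceil R/n\rceil)$ Fourier slices. We then compute their SVDs and update a list of the $R$ largest triples. The required $\lceil N/q\rceil$ sweeps cost $O(Nn_1n_2(n+\log N))$ operations in total. The block lengths at one level sum to at most $2T$. The same method extracts $\mathcal B_k$ from (2), at $O(H)$ times the cost of one block of length $T$.

The working memory is therefore $O(H\ell T(n_1+n_2)+n_1n_2)$ numbers. The total cost is $O(HTn_1n_2(n+\log T))$, which is $O(H)$ times that of the batch t-SVD.

## V. Proofs

### A. Some useful lemmas and properties

**Lemma 2.** Let $\mathcal C$ be a block of length $N$, let $\mathcal S=\operatorname{shrink}_R(\mathcal C)$, and let $\mathcal G=\mathcal C-\mathcal S$. Then $\|\mathcal G\|^2\le(N/R)\|\mathcal G\|_F^2$. Moreover, every block $\mathcal W$ on the same interval with total rank at most $r$ satisfies
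$$(1-2r/R)\|\mathcal S-\mathcal W\|_F^2+\tfrac12\|\mathcal G\|_F^2\le\|\mathcal C-\mathcal W\|_F^2.$$

*Proof.* By construction, $\|\bar G\|\le\lambda$, $\|\bar G\|_F^2\ge R\lambda^2$ and $\langle\bar G,\bar S\rangle=\lambda\|\bar S\|_*$, where $\|\cdot\|_*$ is the nuclear norm. The first claim follows.

Let $Q$ be the partial isometry in the polar decomposition of $\bar W$. Since $\|Q\|\le1$ and $\|Q\|_F\le\sqrt r$,
$$\|\bar W\|_*=\langle Q,\bar W\rangle\le\|\bar S\|_*+\sqrt r\,\|\bar W-\bar S\|_F .$$
Therefore
$$2\operatorname{Re}\langle\bar G,\bar W-\bar S\rangle\le2\lambda\big(\|\bar W\|_*-\|\bar S\|_*\big)\le2\lambda\sqrt r\,\|\bar W-\bar S\|_F\le\tfrac12\|\bar G\|_F^2+\tfrac{2r}R\|\bar W-\bar S\|_F^2 .$$
Insert this in the expansion of $\|\bar G+(\bar S-\bar W)\|_F^2$ and divide by $N$. ∎

**Lemma 3.** There is an absolute constant $\kappa$ with the following property. For $N=2^{h+1}$, $\theta\in\mathbb R$ and $m\in\mathbb Z_N$, let
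$$\alpha_m(\theta)=\frac1N\sum_tg_{h,b}(t)\,e\big((\theta-m/N)t\big).$$
Then $\sum_m|\alpha_m(\theta)|\le\kappa$. For every integer $s\ge1$, omitting at most $s$ suitable terms leaves a sum of at most $\kappa\exp(-c\sqrt s)$.

*Proof.* Poisson summation gives
$$|\alpha_m(\theta)|\le\frac12\sum_{m'\equiv m\ (\mathrm{mod}\ N)}\big|\hat w\big((m'-N\theta)/2\big)\big|.$$
Sum over $m$ and apply Lemma 1. For the second claim, omit the residues of the $s$ integers nearest to $N\theta$. Every remaining $m'$ has $|m'-N\theta|\ge s/2$. ∎

The next lemma is a standard perturbation argument; compare [16].

**Lemma 4.** Any tensors $\mathcal A,\mathcal B$ satisfy $\|\mathcal A-\mathcal B_k\|_F\le\tau+2\sqrt{2k}\,\|\mathcal A-\mathcal B\|$.

*Proof.* Put $x=\|\mathcal A-\mathcal B_k\|_F$, $\mathcal E=\mathcal A-\mathcal B$ and $\mathcal Z=\mathcal A_k-\mathcal B_k$. We have $\|\mathcal B-\mathcal B_k\|_F\le\|\mathcal B-\mathcal A_k\|_F$, and $\mathcal Z$ has total rank at most $2kT$. Hence
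$$x^2-\tau^2\le2\operatorname{Re}\langle\mathcal E,\mathcal Z\rangle\le\tfrac2T\|\mathcal E\|\,\|\bar Z\|_*\le2\sqrt{2k}\,\|\mathcal E\|\,\|\mathcal Z\|_F .$$
Now use $\|\mathcal Z\|_F\le x+\tau$. ∎

We next prove three properties of Algorithm 1. Define
$$\mathcal G_{h,b}=\mathcal C_{h,b}-\mathcal S_{h,b},\qquad\Gamma_h^2=\sum_{b\in J_h}\|\mathcal G_{h,b}\|_F^2,\qquad\Gamma^2=\sum_{h<H}\Gamma_h^2,$$
$$\mathcal Y_h=\sum_{b\in J_h}g_{h,b}\mathcal S_{h,b},\qquad\mathcal E_h=\sum_{b\in J_h}g_{h,b}\mathcal G_{h,b}.$$
For $h\ge1$ and $b\in J_h$, every level-$(h-1)$ window that overlaps $g_{h,b}$ has its index in $J_{h-1}$. Thus
$$\mathcal C_{h,b}=g_{h,b}\mathcal Y_{h-1},\qquad g_{h,b}\,\phi_{h-1}=g_{h,b}.\tag{4}$$
By induction, all windows in use vanish at integers outside $\{0,\dots,T-1\}$. Also, $\phi_h\le1$ and the Cauchy–Schwarz inequality give, for arbitrary sequences $\mathcal X_b$ and $\mathcal X$,
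$$\Big\|\sum_bg_{h,b}\mathcal X_b\Big\|_F^2\le\sum_b\|\mathcal X_b\|_F^2,\qquad\sum_b\|g_{h,b}\mathcal X\|_F^2\le\|\mathcal X\|_F^2.\tag{5}$$

**Property 1.** $\mathcal A-\mathcal B=\sum_{h<H}\mathcal E_h$.

*Proof.* A deleted block at level $h$ has $5\le b\le m_h-4$. Then $b-1\ge4$ and $b+1\le m_h-3\le2m_{h+1}$. Its window is therefore supported in $[2\cdot2^{h+1},\,m_{h+1}2^{h+1}]$, where $\phi_{h+1}=1$. So deleted blocks would contribute nothing to (2), and $\mathcal B=\sum_{h<H}(1-\phi_{h+1})\mathcal Y_h$.

By (4), $\phi_{h+1}\mathcal Y_h=\mathcal Y_{h+1}+\mathcal E_{h+1}$. The sum telescopes, with $\mathcal Y_0=\mathcal A-\mathcal E_0$ and $\mathcal Y_H=\mathcal E_H=0$. ∎

**Property 2.** $\|\mathcal A-\mathcal B\|_F\le\sqrt H\,\Gamma$ and $\|\mathcal A-\mathcal B\|\le\kappa\sqrt{2H/\ell}\,\Gamma$.

*Proof.* The first bound follows from $\|\mathcal E_h\|_F\le\Gamma_h$, which is (5). For the second, Fourier inversion on $I_{h,b}$ gives, for every $\theta$,
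$$\sum_tg_{h,b}(t)\,G_{h,b}^{(t)}\,e(-\theta t)=\sum_m\overline{\alpha_m(\theta)}\,\bar G_{h,b}^{(m)}.$$
By Lemmas 2 and 3, this matrix has spectral norm at most $\kappa\sqrt{2^{h+1}/R}\,\|\mathcal G_{h,b}\|_F$. Take $\theta=j/T$ and sum over $h$ and $b$. Since $\sum_h2^{h+1}|J_h|\le2TH$, the Cauchy–Schwarz inequality bounds the sum by $\kappa\sqrt{2TH/R}\,\Gamma$. ∎

It remains to bound the discarded energy by the tail of a t-SVD that the algorithm never sees.

**Property 3.** Under the assumptions of Theorem 1, $\Gamma\le2(\tau+\delta\|\mathcal A\|_F)$.

*Proof.* Let $\mathcal W=\mathcal A_k$. Choose an integer $s=O(\log^2(T/\delta))$ such that
$$\zeta:=\sqrt{2T}\,\kappa\exp(-c\sqrt s)\,\|\mathcal A\|_F\le\frac{\delta\|\mathcal A\|_F}{2H}.$$
The assumption on $\ell$ ensures that $\gamma:=2sk/\ell\le1/(2H)$.

We first approximate each windowed copy of $\mathcal W$. For $t\in I_{h,b}$ and $N=2^{h+1}$,
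$$g_{h,b}(t)W^{(t)}=\frac1T\sum_{j\in\mathbb Z_T}\bar W^{(j)}\sum_{m\in\mathbb Z_N}\alpha_m(j/T)\,e(mt/N).$$
For each $j$, keep only the at most $s$ terms singled out by Lemma 3. The resulting block $\mathcal W_{h,b}$ has total rank at most $skT$. Since $\frac1T\sum_j\|\bar W^{(j)}\|_F\le\|\mathcal W\|_F\le\|\mathcal A\|_F$, each slice changes by at most $\kappa\exp(-c\sqrt s)\|\mathcal A\|_F$ in Frobenius norm. The blocks of one level contain at most $2T$ slices, so
$$\sum_{b\in J_h}\|g_{h,b}\mathcal W-\mathcal W_{h,b}\|_F^2\le\zeta^2.\tag{6}$$

Next, put $d_{-1}=\tau$ and $d_h^2=\sum_{b\in J_h}\|\mathcal S_{h,b}-g_{h,b}\mathcal W\|_F^2$. For $h\ge1$, (4) gives
$$\mathcal C_{h,b}-g_{h,b}\mathcal W=g_{h,b}\sum_{a\in J_{h-1}}g_{h-1,a}\big(\mathcal S_{h-1,a}-g_{h-1,a}\mathcal W\big).$$
By (5), it follows that
$$\sum_{b\in J_h}\|\mathcal C_{h,b}-g_{h,b}\mathcal W\|_F^2\le d_{h-1}^2.\tag{7}$$
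For $h=0$ this holds with equality. Apply Lemma 2 to each pair $\mathcal C_{h,b},\mathcal W_{h,b}$ and sum over $b$. Using (6) and (7), we obtain
$$(1-\gamma)\sum_b\|\mathcal S_{h,b}-\mathcal W_{h,b}\|_F^2+\tfrac12\Gamma_h^2\le(d_{h-1}+\zeta)^2.$$
A second use of (6), with the triangle inequality, yields
$$(1-\gamma)d_h^2+\tfrac12\Gamma_h^2\le(d_{h-1}+2\zeta)^2.\tag{8}$$

Finally, define $P_h\ge0$ by
$$P_h^2=(1-\gamma)^{h+1}d_h^2+\tfrac12\sum_{i=0}^h(1-\gamma)^i\Gamma_i^2 .$$
Then $P_{-1}=\tau$, and (8) gives
$$P_h^2\le(1-\gamma)^h(d_{h-1}+2\zeta)^2+\tfrac12\sum_{i<h}(1-\gamma)^i\Gamma_i^2\le(P_{h-1}+2\zeta)^2.$$
Since $(1-\gamma)^H\ge1/2$, we conclude that $\Gamma/2\le P_{H-1}\le\tau+2H\zeta$. ∎

### B. Error bounds of the proposed lap-FD

*Proof of Theorems 1 and 2.* Properties 2 and 3 give Theorem 1. Lemma 4 then gives the second inequality of Theorem 2. The first holds because $\mathcal A*\mathcal V_k*\mathcal V_k^\top$ is the nearest tensor to $\mathcal A$ of the form $\mathcal X*\mathcal V_k^\top$, and $\mathcal B_k$ has this form. ∎

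*Proof of Theorem 3.* We may assume $k\le\min(n_1,n_2)$. Set
$$\ell=\lceil CkH(\varepsilon^{-2}+L^2)\rceil,\qquad\eta=\frac1{32\sqrt H},\qquad\delta=\frac{\eta}{2M\sqrt{n_1n_2T}},\qquad\nu=\frac{\eta}{2T^{3/2}\sqrt\ell}.$$
These values satisfy the assumptions of Theorem 1, and $\delta\|\mathcal A\|_F\le\eta/2$.

Run Algorithm 1, but round the triples of each new block before using it, and let them represent the real part of the resulting block. Choose the precision so that the block moves by at most $\nu$ in Frobenius norm. Shrinkage does not increase norms, so by (5) all blocks have Frobenius norm at most $\|\mathcal A\|_F+1$. Hence $O(L)$ bits per number suffice. Let $\mathcal S_{h,b}$ and $\mathcal G_{h,b}$ refer to the shrinkage before rounding. One further word accumulates $\Gamma^2$ to within $\eta^2$, giving an estimate $\tilde\Gamma$ with $|\tilde\Gamma-\Gamma|\le\eta$.

There are at most $2T$ blocks. Rounding therefore adds to Property 1 a term of Frobenius norm at most $2T\nu$ and spectral norm at most $2T^{3/2}\nu$. In (7) and (8), it replaces $d_{h-1}$ by $d_{h-1}+\sqrt T\nu$. As $H\sqrt T\nu\le\eta/2$, the preceding proofs give
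$$\Gamma\le2(\tau+\eta),\qquad\|\mathcal A-\mathcal B\|_F\le\sqrt H\,\Gamma+\eta,\qquad\|\mathcal A-\mathcal B\|\le\frac{\kappa\sqrt{2H}\,\Gamma+\eta}{\sqrt\ell}.$$

If $\tilde\Gamma\le8\eta$, then $\|\mathcal A-\mathcal B\|_F\le10/32<1/2$. Rounding any tube of $\mathcal B$ to integers recovers that tube of $\mathcal A$. We then compute $\mathcal A_k$ itself by the sweeps of Section IV-E.

Otherwise $\Gamma>7\eta$, so $\tau>\eta$ and $\Gamma\le4\tau$. We return $\mathcal B_k$. By Lemma 4,
$$\|\mathcal A-\mathcal B_k\|_F\le\big(1+C\sqrt{kH/\ell}\big)\tau\le(1+\varepsilon/3)\tau .$$
Squaring completes the proof. ∎

*Proof of Theorem 4.* Put $\rho'=\rho/T$. Transform each arriving slice along modes $3,\dots,p-1$, and arrange its $\rho'$ matrices block diagonally. This gives a complex third-order tensor. The map preserves spectral norms and multiplies Frobenius norms by $\sqrt{\rho'}$. It sends $\mathcal A_k$ to a tensor of tubal rank at most $k\rho'$.

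Apply Theorem 1 with $k\rho'$ and $\ell\rho'$ in place of $k$ and $\ell$. The factors $\sqrt{\rho'}$ cancel. Every step preserves the block diagonal structure and the conjugate symmetry of real data, and each singular triple occupies $O(n_1+n_2)$ numbers. Lemma 4 holds with $\rho$ in place of $T$, which gives the bounds of Theorem 2. ∎

### C. Lower bounds and the compared algorithm

We first show that either half of the stream can prescribe a constant fraction of the Fourier slices. Put $q=\max(1,\lfloor T/8\rfloor)$, so that $T/16\le q\le T/2$.

**Lemma 5.** Let $I\subseteq\{0,\dots,T-1\}$ be an interval with $|I|\ge\lfloor T/2\rfloor$. For any real matrices $X_0,\dots,X_{q-1}$, there is a real tensor $\mathcal X$, zero outside $I$, such that $\bar X^{(4i)}=X_i$ for all $i$ and $\|\mathcal X\|_F^2\le8\max_i\|X_i\|_F^2$.

*Proof.* Let $F=(e(-4it/T))_{|i|<q,\,t\in I}$. We claim that $FF^*\succeq(T/8)\,\mathrm{Id}$. For $q=1$ this is clear.

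Otherwise $T\ge16$, and the points $x_i=4i/T$ are $4/T$-separated modulo one. The Montgomery–Vaughan inequality [17, Theorem 1] states that $\Delta$-separated points satisfy
$$\Big|\sum_{i\ne j}\frac{u_i\overline{u_j}}{\sin\pi(x_i-x_j)}\Big|\le\Delta^{-1}\sum_i|u_i|^2 .$$
Apply it to both terms of
$$\sum_{t=a}^{a'}e(tx)=\frac{e((a'+\frac12)x)-e((a-\frac12)x)}{2\sqrt{-1}\,\sin\pi x},$$
absorbing the phases into the $u_i$. The off-diagonal part of $FF^*$ then has norm at most $T/4$. The claim follows from $|I|-T/4\ge T/8$.

For each tube, take the minimum-norm solution of the system with matrix $F$ and right-hand side given by the corresponding entries of $X_{|i|}$. The total squared norm is at most $(8/T)\cdot2q\max_i\|X_i\|_F^2$. The system is invariant under conjugation, so this solution is real. ∎

*Proof of Theorem 5.* Let $d=\max(n_1,n_2)$ and $r=\min\{n_1,n_2,\lfloor c_1k/\varepsilon^2\rfloor\}$, where $c_1$ is a small constant fixed below. For $\varepsilon\le\sqrt{c_1/2}$ we have $r\ge2k$. It suffices to exhibit $2^{qdr/5}$ prefixes that must lead to different states.

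*Step 1: the prefixes.* For an absolute constant $C_0\ge1$, at least half of all $d\times r$ sign matrices have norm at most $C_0\sqrt d$ [18, Theorem 4.4.5]. Divide these by $C_0\sqrt d$, transpose them if necessary, and pad them with zeros to size $n_1\times n_2$. They form at least $2^{q(dr-1)}\ge2^{3qdr/4}$ tuples $X=(X_0,\dots,X_{q-1})$.

A Hamming ball of radius $qdr/8$ contains at most $2^{0.55qdr}$ sign patterns. Greedy selection therefore gives at least $2^{qdr/5}$ tuples that differ pairwise in at least $qdr/8$ entries. For each selected $X$, fix a tensor $\mathcal P_X$ from Lemma 5, supported on the first $\lfloor T/2\rfloor$ slices.

*Step 2: a common continuation.* Take selected tuples $X\ne X'$ and put $D_i=(X_i-X_i')/2$. Then
$$\|D_i\|\le1,\qquad\operatorname{rank}D_i\le r,\qquad\sum_i\|D_i\|_F^2\ge\frac{qr}{8C_0^2}.$$
Write an SVD $D_i=\sum_a\sigma_au_av_a^\top$, in decreasing order and including zero singular values. With $\beta=\sqrt{r/k}$, define
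$$Z_i=\beta\Big(\sum_{a\le k}u_av_a^\top-\sum_{k<a\le2k}u_av_a^\top\Big).$$
Lemma 5 gives a tensor $\mathcal R$, supported on the remaining slices, with $\bar R^{(4i)}=Z_i-(X_i+X_i')/2$. The tensors $\mathcal A^+=\mathcal P_X+\mathcal R$ and $\mathcal A^-=\mathcal P_{X'}+\mathcal R$ have Fourier slices $Z_i\pm D_i$ at frequency $4i$. Since $\|X_i\|_F^2\le r$ and $\|Z_i\|_F^2=2r$, we have $\|\mathcal A^\pm\|_F\le8\sqrt r$.

*Step 3: no output serves both tensors.* For a matrix $Y$ and a complex orthogonal projection $P$ of rank $k$, define the excess
$$\operatorname{ex}(Y,P)=\|Y_k\|_F^2-\|YP\|_F^2\ge0 .$$
The matrix $Z_i+D_i$ has the singular values $\beta+\sigma_a$ for $a\le k$. The matrix $Z_i-D_i$ has $k$ singular values that are at least $\beta$. By the parallelogram law,
$$\|(Z_i+D_i)P\|_F^2+\|(Z_i-D_i)P\|_F^2\le2k\beta^2+2\sum_{a\le k}\sigma_a^2 .$$
Since $\sigma_a\le1\le\beta$, it follows that
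$$\operatorname{ex}(Z_i+D_i,P)+\operatorname{ex}(Z_i-D_i,P)\ge\sum_{a\le k}(2\beta\sigma_a-\sigma_a^2)\ge\beta\sum_{a\le k}\sigma_a^2\ge\frac{\beta k}r\|D_i\|_F^2 .$$
The tensor excess $\operatorname{ex}(\mathcal A,\mathcal V)=\|\mathcal A-\mathcal A*\mathcal V*\mathcal V^\top\|_F^2-\|\mathcal A-\mathcal A_k\|_F^2$ is the average of the excesses of the Fourier slices. Thus every admissible $\mathcal V$ satisfies
$$\operatorname{ex}(\mathcal A^+,\mathcal V)+\operatorname{ex}(\mathcal A^-,\mathcal V)\ge\frac{\sqrt{rk}}{128C_0^2}.\tag{9}$$

*Step 4: integer inputs.* Round all entries to multiples of $1/\mu$, where $\mu=\lceil\sqrt{n_1n_2T}/c_2\rceil$ and $0<c_2\le1$. Each tensor moves by at most $c_2$ and then has norm at most $9\sqrt r$. Both distances in the definition of the tensor excess are $1$-Lipschitz in $\mathcal A$ and at most $\|\mathcal A\|_F$. The left side of (9) therefore changes by at most $68c_2\sqrt r$. For a small absolute constant $c_2$, it remains at least $\sqrt{rk}/(256C_0^2)$.

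Multiplication by $\mu$ gives integer inputs with entries $O(n_1n_2T)$. Their prefixes depend only on $X$ and $X'$ respectively, and their continuations coincide. If the prefixes led to the same state, the outputs would coincide. Then (3) would bound the sum of the excesses, before scaling, by $162\varepsilon r\le162\sqrt{c_1rk}$. This is a contradiction when $c_1$ is small enough. ∎

*Proof of Proposition 1.* By [8, Theorem 53], a $(1+\varepsilon)$-optimal rank-$k$ approximation of an $n_1\times n_2$ matrix, given by a stream of bounded integer updates, can be found with probability $2/3$ in $O(k(n_1+n_2)/\varepsilon+\operatorname{poly}(k/\varepsilon))$ words.

For $0<j<T/2$, let $Y_j$ be the real $2n_1\times2n_2$ representation of $\bar A^{(j)}$. Rounding the roots of unity to $O(L)$ bits moves $Y_j$ by at most $\varepsilon\|\mathcal A\|_F$ and makes its updates integers after scaling. Run $O(\log T)$ copies of the cited algorithm with rank $2k$. Select the best output using an independent linear sketch that estimates Frobenius distances within $1\pm\varepsilon$ in $\tilde O(\varepsilon^{-2})$ bits [19]. With probability $0.9$, the row spaces of the selected outputs give, for all $j$, real rank-$2k$ projections $P_j$ with excess $O(\varepsilon)(\|Y_j\|_F^2+\|\mathcal A\|_F^2)$.

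Let $J$ represent multiplication by $\sqrt{-1}$. Since $Y_j^\top Y_j$ commutes with $J$, replacing $P_j$ by $(P_j+JP_jJ^\top)/2$ preserves $\operatorname{tr}(Y_j^\top Y_jP_j)$. The new matrix represents a complex Hermitian matrix with spectrum in $[0,1]$ and trace $k$. Such a matrix is a convex combination of complex rank-$k$ projections, and we draw one of them with the corresponding probability.

Treat $j=0$, and $j=T/2$ for even $T$, directly over the reals. Fill in the other frequencies by conjugation. Conditional on the event above, the expected tensor excess is $O(\varepsilon)\|\mathcal A\|_F^2$. Markov's inequality and a rescaling of $\varepsilon$ finish the proof. ∎

*Proof of Theorem 6.* Suppose that two different $0/1$ prefixes of $T-1$ slices lead to the same state. Regard them as tensors $\mathcal X,\mathcal X'$ with last slice zero, and let them differ in tube $(a,b)$. Choose $b'\ne b$, and complete both streams with the slice whose only nonzero entry is $M$ at $(a,b')$. That slice alone has tubal rank one, so both inputs have $\tau^2\le n_1n_2T$.

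By Parseval's identity, some $j$ satisfies $|\bar X^{(j)}_{ab}-\bar X'^{(j)}_{ab}|\ge1$. For the first input, the $(b',b)$ entry of the $j$-th Fourier slice of the covariance is
$$\big(\bar X^{(j)*}\bar X^{(j)}\big)_{b'b}+e(-j/T)\,M\,\bar X^{(j)}_{ab},$$
and likewise for the second. The first term has modulus at most $n_1T^2$. The two covariances are therefore at spectral distance at least $M-2n_1T^2>2Kn_1n_2T$, so one output cannot serve both. Hence all $2^{n_1n_2(T-1)}$ prefixes lead to different states. ∎

## VI. Conclusion

A truncated t-SVD can be approximated deterministically in one pass even when the stream runs along the transformed mode. The space needed is, up to logarithmic factors, $\varepsilon^{-2}$ times the size of the output factors, capped by the size of the input. The results here are theoretical, and the constants have not been optimized or tested numerically. It remains open whether the factors $\log n_3$ are necessary, and whether the additive term for arbitrary real inputs can be removed efficiently.
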